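# Distribution of the Invertibility Sequence of Banded Toeplitz Matrices over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invertibility sequence of a band records which of the Toeplitz matrices built on that band are invertible. Over a finite field this sequence is periodic, and we ask what a period looks like. Take a band over $\mathbb F_q$ of width $2k+1$ with nonzero outermost entries. We prove that, in any stretch of at most one period, the number of occurrences of a binary word of length $L$ is predicted by one explicit law, with error $O_\varepsilon(q^{(1+\varepsilon)k+2L})$. This is the limiting law for Toeplitz matrices with all diagonals random. As $k\to\infty$, it therefore governs every band whose period is at least $q^{(1+\gamma)k}$, for any fixed $\gamma>0$. All but a proportion $O((\log k)^3/k)$ of the bands satisfy this condition with $\gamma=1/2$. The threshold exponent is sharp: the law fails for certain symmetric bands whose period exceeds $q^k/2$.

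**Keywords:** banded Toeplitz matrix, invertibility sequence, finite field, equidistribution

## 1. Introduction and preliminaries

By a *band* we mean a vector $(x_{-k},\dots,x_k)$ over $\mathbb F_q$ with $k\ge1$ and $x_{-k}x_k\neq0$. It determines a Toeplitz matrix of each order $n$:

$$
M_n=\begin{bmatrix}
x_0&\cdots&x_k&&0\\
\vdots&\ddots&&\ddots&\\
x_{-k}&&\ddots&&x_k\\
&\ddots&&\ddots&\vdots\\
0&&x_{-k}&\cdots&x_0
\end{bmatrix}_{n\times n}.
$$

This is the transition matrix of a linear cellular automaton on $n$ cells with null boundary. Its invertibility decides whether the automaton is reversible [1].

For a fixed band, earlier work concerns periodicity and computation. Yang, Wang and Xiang [2] and Du et al. [3] study the period of reversibility over prime fields. Wang and Wang [4] define the invertibility sequence and compute $n$ terms in $O(k^2n)$ operations. Statistical results are available when the diagonals are chosen at random. Daykin [5] counted such matrices by rank, Price and Wortham [6] counted their nullity sequences, and Robertson [7] counted blocks of vanishing Toeplitz minors.

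We ask whether a *single* band produces the same statistics as $n$ varies. We have not found this question in the literature. The classical bound $q^{d/2}$ for character sums along a recurrence of order $d$ does not settle it. The recurrence for $\det M_n$ generally has order $\binom{2k}{k}$, whereas the period of the invertibility sequence is less than $q^{2k}$.

We show that, for large $k$, the answer is yes once the period is at least $q^{(1+\gamma)k}$ with $\gamma>0$ fixed (Theorem 1 and Corollary 1). This covers almost all bands (Corollary 2). The answer can be no when the period is about $q^k$ (Theorem 2). The results hold in every characteristic and need no irreducibility assumption.

*Table 1. Comparison with earlier results.*

| work | matrices | conclusion |
|---|---|---|
| [2, 3, 4] | one band | periodicity, computation of terms |
| [5, 6, 7] | all diagonals random | exact probabilities |
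| this paper | one band, period at least $q^{(1+\gamma)k}$ | asymptotic frequencies of words of length at most $\gamma k/6$ |

The proof turns the sequence into a family of Hecke points indexed by a multiplicative subgroup, and bounds the resulting character sums by twisted $L$-functions. This strategy is known over $\mathbb Q$. Fouvry, Kowalski and Michel [8] treat twisted Hecke orbits. Nordentoft [9] treats closed geodesics indexed by subgroups, and notes that the Lindelöf hypothesis would reach subgroups just above square-root size. Over $\mathbb F_q(z)$ the required Riemann hypothesis is a theorem, so our results are unconditional.

Section 2 contains the theorems and their proofs, and Section 3 concludes. Implied constants depend only on their subscripts, and are absolute when there is no subscript.

## 2. Distribution of the invertibility sequence

**Definition 1.** The **invertibility sequence** of a band is $(r_n)_{n\ge1}$, where $r_n=1$ if $M_n$ is invertible and $r_n=0$ otherwise. For a binary word $w=w_1\cdots w_L$ and a finite interval $I$ of nonnegative integers, put
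$$N_w(I)=\#\{n\in I: r_{n+1}\cdots r_{n+L}=w\}.$$

**Definition 2.** Consider the stationary binary process whose runs have independent lengths, distributed for $\ell\ge1$ as follows:

$$
\begin{aligned}
\Pr(\text{a run of zeros has length }\ell)&=\ell\,(q-1)^2q^{-\ell-1},\\
\Pr(\text{a run of ones has length}>\ell)&=\Big(1-\frac1q\Big)\Big(1-\frac{q-1}{q^2}\Big)^{\ell-1}.
\end{aligned}
$$

We write $\mu_q(w)$ for the probability that this process shows $w$ at a given position.

The two mean run lengths are $(q+1)/(q-1)$ and $q+1$. Hence

$$
\mu_q(0)=\frac1q,\qquad \mu_q(10)=\frac{q-1}{q(q+1)},\qquad \mu_q(1001)=\frac{2(q-1)^3}{q^4(q+1)}. \tag{1}
$$

Attach to the band the monic polynomial $f(z)=x_k^{-1}\sum_jx_jz^{k+j}$ of degree $2k$. Let $e$ be the least positive integer such that $z^e$ is congruent to a constant modulo $f$. Then $e<q^{2k}$. We use the rings

$$
R=\mathbb F_q[z,z^{-1}],\qquad \mathbf F=\mathbb F_q((z))\times\mathbb F_q((z^{-1})),\qquad \mathbf O=\mathbb F_q[[z]]\times\mathbb F_q[[z^{-1}]].
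$$

Rational functions embed in $\mathbf F$ through their expansions at $0$ and $\infty$. For $\theta=(\theta',\theta'')\in\mathbf F$, let $[\theta]_l$ be the coefficient of $z^l$ in $\theta'-\theta''$. These coordinates identify $\Omega=\mathbf F/R$ with $\mathbb F_q^{\mathbb Z}$, which we give its uniform probability measure. The map $\mathbf O\to\Omega$ is onto. Define the Toeplitz matrix

$$B_n(\theta)=([\theta]_{i-j})_{0\le i,j<n}.$$

Its kernel consists of the polynomials $b$ of degree less than $n$ with $[b\theta]_l=0$ for $0\le l<n$.

The first lemma is a form of the known reduction to a $k\times k$ matrix [4, 10] and of the known periodicity [2, 3].

**Lemma 1.** *The matrix $M_n$ is invertible if and only if $B_k(z^{n+2k}/f)$ is. The least period of $(r_n)$ is $e$.*

*Proof.* Identify a vector with a polynomial $v$ of degree less than $n$. The entries of $M_n^Tv$ are the coefficients of $z^k,\dots,z^{n+k-1}$ in $x_kfv$. They vanish exactly when $fv=a-z^{n+k}b$ with $\deg a,\deg b<k$. Therefore

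$$
r_n=0\iff a\equiv z^{n+k}b\pmod f\ \text{ for some nonzero }a,b\text{ of degree}<k. \tag{2}
$$

For a polynomial $a$ of degree less than $2k$, expansion at infinity shows that $\deg a<k$ exactly when $[a/f]_l=0$ for $-k\le l<0$. Thus (2) says that $B_k(z^{n+2k}/f)$ has a nonzero kernel vector $b$.

Use (2) to define $r_n$ for all $n\in\mathbb Z$. This sequence has period $e$, and $r_n=0$ for $|n+k|<k$. Any period $p$ of the original sequence is a period of its extension. So for $|i|<k$ there are nonzero $a_i,b_i$ of degree less than $k$ with $a_i\equiv z^{p+i}b_i$.

The congruences $a_{i+1}b_i\equiv za_ib_{i+1}$ have degree less than $2k$, so they are equalities. They give $a_{k-1}b_{1-k}=z^{2k-2}a_{1-k}b_{k-1}$. This forces $b_{k-1}$ to be constant and $a_{k-1}$ to be a constant multiple of $z^{k-1}$. Hence $z^p$ is constant modulo $f$, and $e\mid p$. ∎

**Lemma 2.** *For uniform $\theta\in\Omega$, the probability that $B_{n+1}(\theta),\dots,B_{n+L}(\theta)$ have invertibility pattern $w$ tends to $\mu_q(w)$ as $n\to\infty$.*

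*Proof.* Let $\nu_n$ be the nullity of $B_n$. By [6, Remark 2], the $q^2$ extensions of a given $B_n$ divide as follows, where $d\ge1$.

| $(\nu_{n-1},\nu_n)$ | $\nu_{n+1}=\nu_n+1$ | $\nu_{n+1}=\nu_n$ | $\nu_{n+1}=\nu_n-1$ |
|---|---|---|---|
| $(0,0)$ | $q-1$ | $q^2-q+1$ | $0$ |
| $(1,0)$ | $q$ | $q^2-q$ | $0$ |
| $(d-1,d)$ | $1$ | $2q-2$ | $(q-1)^2$ |
| $(d,d)$ | $0$ | $q$ | $q^2-q$ |
| $(d+1,d)$ | $0$ | $0$ | $q^2$ |

Theorem 11 of [6] prints the first row differently, so we check it. The Desnanot–Jacobi identity gives $\det B_{n+1}\det B_{n-1}=(\det B_n)^2-\Delta_+\Delta_-$. The minors $\Delta_\pm$ are affine functions of the two respective new entries, with slopes $\pm\det B_{n-1}\ne0$. So exactly $q-1$ extensions are singular.

By the table, successive run lengths are independent, and the first two rows give the stated law for runs of ones. A run of zeros with maximal nullity $d$ has length $\ell\ge2d-1$. The probability of a given pair $(d,\ell)$ is $(q-1)^2q^{-\ell-1}$ if $\ell=2d-1$, and twice this otherwise. Summing over $d$ gives $\ell(q-1)^2q^{-\ell-1}$. The cycle length is aperiodic with finite mean, so the renewal theorem applies. ∎

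Our main theorem transfers this law to a single band.

**Theorem 1.** *Let $\varepsilon>0$. For every band of width $2k+1$ over $\mathbb F_q$, every binary word $w$ of length $L\ge1$, and every interval $I$ of at most $e$ nonnegative integers,*

$$
N_w(I)=\mu_q(w)\,|I|+O_\varepsilon\big(q^{(1+\varepsilon)k+2L}\big).
$$

*Proof.* Put $D=2k+L$.

**Step 1: invertibility as a function on a homogeneous space.** Let

$$G=\mathrm{PGL}_2(\mathbf F),\qquad \Gamma=\mathrm{PGL}_2(R),\qquad K=\mathrm{PGL}_2(\mathbf O),\qquad X=\Gamma\backslash G.$$

Let $\mathrm{val}:\mathbf F^\times\to\mathbb Z$ be the sum of the valuations at $0$ and $\infty$. We recall the classification of rank two bundles on the projective line [11, Ch. II]. Every $g\in\mathrm{GL}_2(\mathbf F)$ lies in a double coset

$$\mathrm{GL}_2(R)\,\big(\mathrm{diag}(z^{m_1},z^{m_2}),\,1\big)\,\mathrm{GL}_2(\mathbf O)$$

for a unique pair $m_1\ge m_2$, and $m_1+m_2=\mathrm{val}(\det g)$. The space of rows $\mathbf b\in R^2$ with $\mathbf bg\in\mathbf O^2$ has dimension $\sum_i\max(m_i+1,0)$. The class of $g$ lies in $\Gamma K$ exactly when $m_1=m_2$.

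The stabilizer of $gK$ in $\Gamma$ has order $q^3-q$ if $m_1=m_2$, and order $(q-1)q^{m_1-m_2+1}$ otherwise. Summing the reciprocals shows that $X$ has finite invariant measure. With total measure $1$, the image of $K$ has measure $(q-1)/(2q)\ge1/4$.

Let $\sigma$ be the indicator function of $\Gamma K$, and put

$$
u(\theta)=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},\qquad t_{i,j}=\begin{pmatrix}(z^i,z^{-j})&0\\0&1\end{pmatrix}.
$$

Since $t_{1,-1}=\mathrm{diag}(z,1)\in\Gamma$, we have

$$\Gamma u(\theta)t_{i,j}=\Gamma u(z\theta)t_{i+1,j-1}. \tag{3}$$

We claim that, for $n\ge1$ and $i\in\mathbb Z$,

$$\sigma\big(u(\theta)t_{n-i,n+i}\big)=1\iff B_n(z^i\theta)\text{ is invertible}. \tag{4}$$

This is the classical link between Toeplitz sections and Wiener–Hopf factorization. By (3) it suffices to prove it for $i=0$. Let $g$ be $u(\theta)t_{n,n}$ multiplied by the scalar $(z^{-n},z)$. Then $m_1+m_2=-2$, so $m_1=m_2$ exactly when no nonzero $(b,b')\in R^2$ has $(b,b')g\in\mathbf O^2$. This membership says that $b$ is a polynomial of degree less than $n$ and

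$$b\theta+b'\in z^n\mathbb F_q[[z]]\times z^{-1}\mathbb F_q[[z^{-1}]].$$

Such a $b'$ exists exactly when $b\in\ker B_n(\theta)$, and it is then unique. This proves (4).

**Step 2: Fourier coefficients.** Let $K_L\subset K$ consist of the matrices whose lower left entry lies in $(z^L,z^{-L})\mathbf O$. Its index is $(q+1)^2q^{2L-2}$, so its image in $X$ has measure at least $q^{-2L}/9$. Let $\mathcal H$ be the space of right $K_L$-invariant functions in $L^2(X)$.

Fix a nontrivial additive character $\psi_0$ of $\mathbb F_q$ and put $\psi(\theta)=\psi_0([\theta]_0)$. The characters of $\Omega$ are $\theta\mapsto\psi(h\theta)$ with $h\in R$. For $\xi\in\mathcal H$, the function $\theta\mapsto\xi(u(\theta)t_{i,j})$ is locally constant on $\Omega$. It has a finite Fourier series, with coefficients

$$\Lambda_h^{i,j}(\xi)=\int_\Omega\xi(u(\theta)t_{i,j})\,\overline{\psi(h\theta)}\,d\theta .$$

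We first show, by the thickening argument of Margulis, that

$$|\Lambda_h^{i,j}(\xi)|\le3q^L\|\xi\|\qquad(i,j\ge0). \tag{5}$$

Each $\kappa\in K_L$ is uniquely $u(\theta)\kappa'$ with $\theta\in\mathbf O$ and $\kappa'\in K_L$ lower triangular. If $\kappa$ is uniform, so is $\theta$. For $i,j\ge0$ we have $t_{i,j}^{-1}\kappa't_{i,j}\in K_L$. Hence, with probability measure on $K_L$,

$$\int_\Omega|\xi(u(\theta)t_{i,j})|^2d\theta=\int_{K_L}|\xi(\kappa t_{i,j})|^2d\kappa\le9q^{2L}\|\xi\|^2,$$

which gives (5).

Let $\mathcal M$ be the set of monic polynomials with nonzero constant term, and $\mathcal M_j$ those of degree $j$. For $h\in\mathcal M$, write $|h|=q^{\deg h}$ and let $\tau(h)$ count its monic divisors. The Hecke operator $T_h$ on $\mathcal H$ is

$$
T_h\xi(g)=|h|^{-1/2}\sum_{\substack{ad=h\\ a,d\in\mathcal M}}\ \sum_{b\bmod d}\xi\left(\begin{pmatrix}a&b\\0&d\end{pmatrix}g\right).
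$$

At $g=u(\theta)t_{i,j}$ the summand equals $\xi\big(u((a\theta+b)/d)\,t_{i,j+\deg d-\deg a}\big)$. The sum over $b$ keeps only the frequencies divisible by $d$, so

$$
T_h\xi(u(\theta)t_{i,j})=|h|^{-1/2}\sum_{ad=h}|d|\sum_{s\in R}\Lambda_{ds}^{i,\,j+\deg d-\deg a}(\xi)\,\psi(as\theta). \tag{6}
$$

Only $a=1$ contributes to the coefficient of $\psi(\theta)$. Also, (3) gives $\Lambda_{zh}^{i,j}=\Lambda_h^{i+1,j-1}$. For $s\in\mathbb F_q^\times$ we have $\Lambda_{sh}^{i,j}=\Lambda_h^{i,j}$, because $\mathrm{diag}(s,1)\in\Gamma\cap K_L$. Together these facts give

$$
\Lambda_{sz^lh}^{i,j}(\xi)=|h|^{-1/2}\,\Lambda_1^{i+l,\ j-l-\deg h}(T_h\xi)\qquad(s\in\mathbb F_q^\times,\ l\in\mathbb Z,\ h\in\mathcal M). \tag{7}
$$

**Step 3: bounds for Hecke operators.** Put $\rho(g)=(-1)^{\mathrm{val}(\det g)}$, and let $\mathcal H_0\subset\mathcal H$ be the orthogonal complement of $1$ and $\rho$. All operator norms below are taken on $\mathcal H_0$.

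Since $R$ is a principal ideal domain, $\mathcal H$ is the space of square-integrable automorphic functions for $\mathrm{PGL}_2$ over $\mathbb F_q(z)$ that have level $K_L$ at $0,\infty$ and are unramified elsewhere. We use three published results.

- **Spectral decomposition** [12]. The automorphic $L^2$ space is the orthogonal sum of the quadratic characters of the determinant, the cuspidal representations, and a direct integral of representations induced from pairs $(\eta,\eta^{-1})$ of unitary idele class characters. If a cuspidal or induced representation $\pi$ contributes to $\mathcal H$, its conductor exponents at $0$ and $\infty$ are at most $L$ [13]. On such a $\pi$, the operator $T_h$ acts as the coefficient $\lambda_\pi(h)$ of its $L$-function.

- **Ramanujan bound** ([14], [15, Théorème VI.10]; immediate for induced $\pi$). The Satake parameters of these $\pi$ have modulus $1$. At ramified places, the inverse roots of the local factors have modulus at most $1$.

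- **Riemann hypothesis** ([15, Théorème VI.10] with [16] for cuspidal $\pi$; Weil's theorem [17] for induced $\pi$). Let $\chi$ be a primitive Dirichlet character modulo $c\in\mathcal M$, where $c\ne1$. The complete $L$-function of $\pi\otimes\chi$ is a polynomial in $U=q^{-s}$ of degree $\deg\operatorname{cond}(\pi\otimes\chi)-4$, and its inverse roots have modulus $\sqrt q$. In the induced case there are no poles, since $\chi\eta^{\pm1}$ ramifies at the primes dividing $c$.

A character of the determinant that lies in $\mathcal H$ is unramified everywhere, so it is $1$ or $\rho$. Thus only cuspidal and induced $\pi$ occur in $\mathcal H_0$. The norm of a linear combination of the $T_h$ is therefore at most the supremum of its absolute value on these $\pi$. In particular,

$$\|T_h\|\le\tau(h). \tag{8}$$

Now let $\chi$ be primitive modulo a divisor $c\ne1$ of $f$, and trivial on $\mathbb F_q^\times$. We claim that, for every $\delta>0$,

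$$\Big\|\sum_{h\in\mathcal M_j}\chi(h)T_h\Big\|\ll_\delta q^{j/2+\delta D}. \tag{9}$$

The character $\chi$ is unramified at $0$ and $\infty$, so $\pi\otimes\chi$ has conductor of degree at most $2\deg c+2L\le2D$. Removing the Euler factors at these two places adds at most four inverse roots. Hence

$$
\mathcal L(U)=\sum_{h\in\mathcal M}\chi(h)\lambda_\pi(h)U^{\deg h}=\prod_{i=1}^{2D}(1-\beta_iU),\qquad|\beta_i|\le\sqrt q .
$$

Its $j$-th coefficient vanishes for $j>2D$ and has modulus at most $4^Dq^{j/2}$. This proves (9) when $q^\delta\ge4$.

For each of the finitely many remaining $q$ we use Littlewood's argument. The product above and the Euler product give $|\sum_i\beta_i^n|\le2\min(Dq^{n/2},q^n)$. On the circle $|U|=q^{-1/2-\delta/4}$, it follows that

$$\log|\mathcal L(U)|\le2\sum_{n\ge1}\min(D,q^{n/2})\,\frac{q^{-\delta n/4}}{n}=o(D)\qquad(D\to\infty),$$

by dominated convergence. Cauchy's estimate bounds the $j$-th coefficient by $q^{j/2+\delta D/2}\exp(o(D))$, uniformly in $\pi$ and $\chi$. This proves (9).

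Write $\operatorname{Mob}$ for the Möbius function. The Hecke relation $T_{mh}=\sum_{d\mid(m,h)}\operatorname{Mob}(d)\,T_{m/d}T_{h/d}$, together with (8) and (9), gives

$$\Big\|\sum_{h\in\mathcal M_j}\chi(h)T_{mh}\Big\|\ll_\delta\tau(m)^2q^{j/2+\delta D}\qquad(m\in\mathcal M). \tag{10}$$

**Step 4: the main term.** By (3), $\Lambda_0^{i,j}$ depends only on $n=i+j$. Put $C_n=q^{n/2}\Lambda_0^{0,n}$ and $V_n=T_{(z-1)^n}$, with $V_{-1}=0$. The constant term of (6) gives $C_nV_1=C_{n+1}+C_{n-1}$. Since $V_nV_1=V_{n+1}+V_{n-1}$, induction gives $C_n=C_1V_{n-1}-C_0V_{n-2}$ for $n\ge1$. By (5) and (8),

$$|\Lambda_0^{i,j}(\xi)|\le6n\,q^{L+(1-n)/2}\|\xi\|\qquad(\xi\in\mathcal H_0,\ n=i+j\ge1). \tag{11}$$

Define

$$
\phi(g)=\prod_{i=1}^L\mathbf 1\big[\sigma(gt_{-i,\,i-L})=w_i\big],\qquad
\phi'(g)=\prod_{i=1}^L\mathbf 1\big[\sigma(gt_{i-L,\,i-L})=w_i\big].
$$

Both lie in $\mathcal H$, because $t_{i,j}^{-1}K_Lt_{i,j}\subset K$ for $-L\le i,j\le0$. By (4):

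- $\phi(u(\theta)t_{k,k+L})$ detects the pattern $w$ in $B_k(z\theta),\dots,B_k(z^L\theta)$;
- $\phi'(u(\theta)t_{n+L,n+L})$ detects it in $B_{n+1}(\theta),\dots,B_{n+L}(\theta)$.

Let $\alpha_0+\alpha_1\rho$ be the orthogonal projection of $\phi'$ onto the span of $1$ and $\rho$. Apply (11) to $\phi'-\alpha_0-\alpha_1\rho$, and let $i=j\to\infty$. Lemma 2 then gives $\alpha_0+\alpha_1=\mu_q(w)$.

The two detecting functions are translates of each other. Indeed, let $\omega\in K$ be $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ at $0$ and the identity at $\infty$. Then $\omega t_{i,j}=t_{-i,j}\omega$, so $\phi(g)=\phi'(g\omega t_{L,0})$. The projection of $\phi$ is therefore $\alpha_0+(-1)^L\alpha_1\rho$, which equals $\mu_q(w)$ at every point $u(\theta)t_{k,k+L}$.

Let $\xi\in\mathcal H_0$ be $\phi$ minus this projection, so that $\|\xi\|\le1$. Put $\Phi(\theta)=\xi(u(\theta)t_{k,k+L})$. By Lemma 1,

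$$N_w(I)-\mu_q(w)|I|=\sum_{n\in I}\Phi(z^{n+2k}/f). \tag{12}$$

**Step 5: character sums.** The function $y\mapsto\Phi(y/f)$ is defined on the group $Q=(R/f)^\times/\mathbb F_q^\times$. For a character $\chi$ of $Q$, put

$$S(\chi)=\sum_{y\in(R/f)^\times}\chi(y)\,\Phi(y/f).$$

Let $\chi$ be induced by the primitive character $\chi_1$ modulo $c$, with $\chi_1\equiv1$ if $c=1$. Its Gauss sum $\mathfrak g=\sum_{y\bmod c}\chi_1(y)\psi(y/c)$ has modulus $|c|^{1/2}$. Detecting the condition $(y,f/c)=1$ by Möbius inversion gives, for $h\in R$,

$$
\sum_{y\in(R/f)^\times}\chi(y)\psi(hy/f)=\mathfrak g\sum_{\substack{m\mid f/c\\ m\mid h}}|m|\,\operatorname{Mob}\Big(\frac f{cm}\Big)\chi_1\Big(\frac f{cm}\Big)\overline{\chi_1}\Big(\frac hm\Big). \tag{13}
$$

The function $\Phi$ depends only on the coordinates $[\theta]_l$ with $1-k-L\le l\le k-2$. Its frequencies therefore involve only $z^{2-k},\dots,z^{k+L-1}$. A nonzero frequency divisible by $m$ is uniquely $sz^lmh$ with $s\in\mathbb F_q^\times$ and $h\in\mathcal M_j$, where

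$$l\ge2-k,\qquad l+j+\deg m\le k+L-1.$$

There are at most $D^2$ such pairs $(l,j)$, and each has $j+\deg m\le D-3$. For these frequencies both upper indices on the right of (7) are nonnegative, so (5) applies.

Expand $\Phi$ in its Fourier series. Use (11) for the zero frequency, and (13), (7) and (5) for the others. We obtain

$$
|S(\chi)|\le6Dq^{k+(L+1)/2}+3q^{L+1}\sum_{m\mid f/c}\ \sum_{l,j}|cm|^{1/2}q^{-j/2}\Big\|\sum_{h\in\mathcal M_j}\overline{\chi_1}(h)T_{mh}\Big\|.
$$

There are two cases.

- If $c\ne1$, then (10) and $|cm|\le q^{2k}$ show that each summand is $O_\delta(\tau(f)^2q^{k+\delta D})$.
- If $c=1$, then (8) bounds the norm by $\tau(m)\sum_{h\in\mathcal M_j}\tau(h)\le\tau(m)(j+1)q^j$. Each summand is then at most $\tau(f)Dq^{k+(L-3)/2}$.

In both cases,

$$|S(\chi)|\ll_\delta D^3\tau(f)^3\,q^{k+(3L+1)/2+\delta D}.$$

Both $D$ and $\tau(f)$ are $O_\delta(q^{\delta D})$. For $\tau(f)$ this follows from $\tau(f)\le2^{2k}$ when $q^\delta\ge2$, and from the usual divisor bound for the finitely many other $q$. Since $D\le3k+(L-1)$, the choice $\delta=\min(1/14,\varepsilon/42)$ yields

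$$|S(\chi)|\ll_\varepsilon q^{(1+\varepsilon/2)k+2L}. \tag{14}$$

**Step 6: summation over the orders.** The element $z$ has order $e$ in $Q$. As $\chi$ varies, $\chi(z)$ takes each $e$-th root of unity equally often. Fourier inversion on $Q$ and the bound for a geometric sum give, for $|I|\le e$,

$$
\Big|\sum_{n\in I}\Phi(z^{n+2k}/f)\Big|\le\frac{\max_\chi|S(\chi)|}{q-1}\cdot\frac1e\sum_{\zeta^e=1}\Big|\sum_{n\in I}\zeta^n\Big|\le(2+\log e)\max_\chi|S(\chi)|.
$$

As $e<q^{2k}$, we have $2+\log e\ll_\varepsilon q^{\varepsilon k/2}$. The theorem follows from (12) and (14). ∎

Thus a long period alone forces the random law, even for words whose length grows linearly with $k$.

**Corollary 1.** *Let $0<\gamma<1$. Suppose that $e$ and the length of the interval $I$ are both at least $q^{(1+\gamma)k}$. Then, for $1\le L\le\gamma k/6$,*

$$\sum_{w\in\{0,1\}^L}\Big|\frac{N_w(I)}{|I|}-\mu_q(w)\Big|\ll_\gamma q^{-\gamma k/4}.$$

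*Proof.* Divide $I$ into at most $|I|/e+1\le2|I|q^{-(1+\gamma)k}$ intervals of length at most $e$. Apply Theorem 1 to each with $\varepsilon=\gamma/4$, and use $2^Lq^{2L}\le q^{\gamma k/2}$. ∎

**Corollary 2.** *Let $k\ge12$. All but a proportion $O((\log k)^3/k)$ of the bands of width $2k+1$ over $\mathbb F_q$ have $e\ge q^{3k/2}$. For each of these bands and each $L\le k/12$, the distribution of words of length $L$ over a period is within $O(q^{-k/8})$ of $\mu_q$ in total variation. In particular, the singular orders have density $1/q+O(q^{-k/8})$.*

*Proof.* By Corollary 1, only the assertion about $e$ needs proof. We follow the Erdős–Turán approach to the order of a random permutation; see Schmutz [18] for random matrices.

For a uniform band, $f$ is uniform in $\mathcal M_{2k}$, so $\Pr(h\mid f)\le2/|h|$. For an irreducible $P\in\mathcal M$, let $n_P$ be the order of $z$ modulo $P$. If $P\mid f$, then $n_P$ divides $e(q-1)$. Moreover,

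$$\gcd(n_P,n_{P'})\le q^{\gcd(\deg P,\deg P')}.$$

A least common multiple of positive integers is at least their product divided by the product of their pairwise greatest common divisors. Hence

$$
0\le2k-\log_qe\le1+\sum_{\substack{P^s\mid f\\ s\ge2}}\deg P+\sum_{P\mid f}\log_q\frac{|P|}{n_P}+\sum_{\substack{PP'\mid f\\ P\ne P'}}\gcd(\deg P,\deg P').
$$

There are at most $q^i/i$ irreducibles of degree $i$. So the first sum has mean $O(1)$, and the last has mean at most

$$2\sum_{i,j\le2k}\frac{\gcd(i,j)}{ij}=O((\log k)^3).$$

For the middle sum, take a uniform element $\lambda$ of a cyclic group of order $N$. The mean of $\log(N/\operatorname{ord}\lambda)$ is

$$\sum_{p^s\mid N}p^{-s}\log p\le\log(2+\log N)+O(1).$$

Here we use Mertens' estimate for the prime powers up to $2+\log N$, and the remaining terms total at most $1$. Applying this to $\mathbb F_{q^i}^\times$ shows that the irreducibles of degree $i$ contribute $O(i^{-1}\log(2i))$ to the mean. The middle sum thus has mean $O((\log k)^2)$.

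Markov's inequality now gives $\Pr(2k-\log_qe>k/2)=O((\log k)^3/k)$. ∎

Finally we show that the threshold $q^k$ cannot be lowered. The obstruction is a case of the classical fact that interior runs of vanishing leading minors of a symmetric Toeplitz matrix have odd length (see [19] for Hermitian matrices). We include a proof valid in every characteristic.

**Theorem 2.** *For every $q$ and $k$, there is a symmetric band of width $2k+1$ with $e\ge(q^k+1)/2$ whose invertibility sequence never contains $1001$. For this band and a full period $I$,*

$$\big|N_{1001}(I)-\mu_q(1001)|I|\big|\ge\frac{(q-1)^3}{q^4(q+1)}\,q^k.$$

*Hence the coefficient $1+\varepsilon$ of $k$ in Theorem 1 cannot be replaced by a number less than $1$, even for fixed $q$.*

*Proof.* Take $\lambda\in\mathbb F_{q^{2k}}^\times$ of order $q^k+1$, and let $f$ be its minimal polynomial. The order of $q$ modulo $q^k+1$ is $2k$, so $\deg f=2k$. Since $\lambda^{q^k}=\lambda^{-1}\ne\lambda$, the roots of $f$ form reciprocal pairs. Its coefficients therefore form a symmetric band, and

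$$e=\frac{q^k+1}{\gcd(q^k+1,\,q-1)}\ge\frac{q^k+1}{2}.$$

Suppose that $M_{n-1}$ is invertible and $M_n$ is singular. Then $\ker M_n$ is a line, spanned by some $v$. Reversal of coordinates commutes with symmetric Toeplitz matrices, so it sends $v$ to $\pm v$. Consequently,

$$M_{n+2}(0,v,0)^T=(s,0,\dots,0,\pm s)^T$$

for some $s\in\mathbb F_q$. There are two cases.

- If $s=0$, then $M_{n+2}$ is singular.
- If $s\ne0$, apply $M_{n+1}$ to $(0,v)^T$ and $(v,0)^T$. This shows that its image contains the first and last coordinate vectors. By symmetry, each of its kernel vectors has the form $(0,v',0)^T$, and then $v'\in\ker M_{n-1}=0$. So $M_{n+1}$ is invertible.

In neither case is $r_{n-1}r_nr_{n+1}r_{n+2}$ equal to $1001$. The inequality follows from (1). ∎

## 3. Conclusion

Over $\mathbb F_q$, consider bands of width $2k+1$ with nonzero outermost entries and period at least $q^{(1+\gamma)k}$, where $\gamma>0$ is fixed. As $k\to\infty$, the invertibility sequence of each such band has the local statistics of a fully random Toeplitz matrix. This applies to almost all bands, and symmetric bands show that the threshold exponent is sharp. The same statements describe the reversible sizes of the corresponding null-boundary linear cellular automata. We have not determined the law followed by symmetric bands, or the finer behaviour at periods of size $q^{k+o(k)}$.
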